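# A SHARP GROWTH BOUND FOR THE SHRINKAGE FUNCTIONS OF SPHERICALLY SYMMETRIC ADMISSIBLE MINIMAX ESTIMATORS OF A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Consider estimators $(1-f(\|X\|^2)/\|X\|^2)X$ of the mean of $X\sim N_p(\xi,I)$, $p\ge3$, under quadratic loss, with $f$ continuous. The classical sufficient conditions for minimaxity confine $f$ to $[0,2(p-2)]$. We show that an admissible minimax estimator can have $f$ unbounded in both directions, and we find the exact limit of its growth. Every admissible minimax estimator of this form satisfies
$$\limsup_{y\to\infty}\,(\log y/y)^{1/4}\,|f(y)|\le(32/27)^{1/4}(p-2)^{1/2}.$$
One of them attains the bound with both signs, and for $p\ge5$ it can be taken to be proper Bayes.

## 0. Summary

Alam found admissible minimax estimators whose shrinkage function overshoots its limit. We ask how large an overshoot is compatible with admissibility, minimaxity and spherical symmetry, when the variance is known and $p\ge3$. The largest possible order is $(y/\log y)^{1/4}$, and we determine the constant.

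## 1. Introduction

We observe $X\sim N_p(\xi,I)$, $p\ge3$, and estimate $\xi$ with loss $\|\hat\xi-\xi\|^2$. An estimator is minimax when its risk never exceeds $p$. We consider the spherically symmetric estimators
$$\delta(X)=X\phi(\|X\|^2),\qquad f(y)=y(1-\phi(y)),\tag{1.1}$$
and call $f$ the shrinkage function. Baranchik [3] proved minimaxity when $f$ is non-decreasing and
$$0\le f(y)\le2(p-2).\tag{1.2}$$
Strawderman [17] found proper Bayes estimators of this kind for $p\ge5$.

Alam [2] showed that admissibility and minimaxity do not require monotonicity. His estimator $\eta(X)$ is generalized Bayes for the density
$$\|\xi\|^{2\nu-p},\qquad \nu_p\le\nu<1,\qquad \nu_p=\tfrac14\{2p+5-(4p^2+8p-7)^{1/2}\}.\tag{1.3}$$
Its shrinkage function rises past its limit $p-2\nu$, reaches a single maximum of at most $(p-2\nu)/\nu$, and then descends. Further non-monotone examples were obtained by Maruyama [12] and by Maruyama and Matsuda [13], [14]. General constructions of Bayes minimax estimators were given by Fourdrinier, Strawderman and Wells [9], [10].

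All these estimators obey (1.2). Indeed, Efron and Morris [8] showed that (1.2) is forced whenever the unbiased estimate of the risk is everywhere at most $p$. For a generalized Bayes estimator, that is Stein's condition [16] that the square root of the marginal density be superharmonic. We know of no earlier admissible minimax estimator of the form (1.1) which violates (1.2). Our question is how far the overshoot discovered by Alam can go.

By a theorem of Brown ([5], Theorem 3.1.1), an admissible estimator agrees almost everywhere with a generalized Bayes estimator
$$\delta(x)=x+\frac{\nabla m(x)}{m(x)},\qquad m(x)=(2\pi)^{-p/2}\int e^{-\|x-\xi\|^2/2}\,\Pi(d\xi),\tag{1.4}$$
where $\Pi$ is a positive measure and $m$ is finite everywhere. We always use this continuous version. Let
$$c_p=(32/27)^{1/4}(p-2)^{1/2}.$$

**THEOREM 1.1.** *If an estimator of the form (1.1) is minimax and generalized Bayes, in particular if it is minimax and admissible, then*
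$$\limsup_{y\to\infty}\,(\log y/y)^{1/4}|f(y)|\le c_p.$$

**THEOREM 1.2.** *For each $p\ge3$ there is an admissible minimax estimator $\delta^*(X)$ of the form (1.1) for which*
$$\limsup_{y\to\infty}\,(\log y/y)^{1/4}f(y)=c_p,\qquad \liminf_{y\to\infty}\,(\log y/y)^{1/4}f(y)=-c_p.\tag{1.5}$$
*If $p\ge5$, its prior can be taken to be proper. Alternatively, for any $p\ge3$, its prior can be made to coincide with any one of the priors (1.3) on any given ball.*

Thus both inequalities in (1.2) can fail by arbitrarily large amounts. In particular, an admissible minimax estimator can move the observation away from the origin on an unbounded open set.

Neither hypothesis of Theorem 1.1 can be omitted. The admissible estimator $X/2$ has $f(y)=y/2$. The James–Stein estimator remains minimax when spikes of arbitrary heights are added to its shrinkage function at $y=1,2,\ldots$, provided they are narrow enough.

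The rate has an informal explanation. Minimaxity imposes the analogue of (1.2) on the bias. If the bias crosses its whole permitted range near the radius $r$, this releases an integrated saving in risk of $4(p-2)/r$. The saving can be spent on an oscillation of $\delta(x)-x$. Such an oscillation must be fast enough to have little effect on the bias, yet slow enough to come from a positive prior. These demands force it to persist over a length of order $(\log r)^{1/2}$, so its squared amplitude is of order $r^{-1}(\log r)^{-1/2}$.

Our treatment of the bias follows the differential inequality method of Hodges and Lehmann [11] and Stein [15]. Hiding a rapid oscillation under a normal convolution is a familiar device in deconvolution; see Carroll and Hall [6]. The constant $32/27$ comes from Lemma 2.1, a sharp inequality of three-lines type, which we prove by the usual duality method for extremal problems in Hardy spaces. A related problem, with norms on the two boundary lines only, was solved by Carvalho Corso and Ried [7].

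## 2. Main results

Write $q=p-2$, $\rho=\|\xi\|$ and $s=\|x\|$. Let $R_\delta(\rho)$ be the risk, and let $\gamma$ be the standard normal density on the line. A radial function and its profile are denoted by the same letter. The density of $\|X\|$ is
$$\gamma(s-\rho)(s/\rho)^{(p-1)/2}J(s\rho),\qquad J(z)=(2\pi z)^{1/2}e^{-z}I_{p/2-1}(z).\tag{2.1}$$
The function $J$ is bounded. By [1], formula 9.7.1, which holds in a sector and may therefore be differentiated, $(J-1)^{(l)}(z)=O(z^{-l-1})$ as $z\to\infty$. Given $\|X\|=s$, the cosine of the angle between $X$ and $\xi$ has mean $I_{p/2}(s\rho)/I_{p/2-1}(s\rho)=1+O((s\rho)^{-1})$.

For a large radius $r$, define $k>2$ and $\kappa$ by
$$k^{-3}e^{k^2}=r,\qquad\kappa=k^2.\qquad\text{Then }\ kr=e^\kappa/\kappa\ \text{ and }\ \kappa\sim\log r.\tag{2.2}$$
We use the local variable $u=(s-r)/k$. In this variable, convolution with $\gamma$ becomes convolution with the $N(0,1/\kappa)$ density, which we denote by $S$.

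Put $\hat h(\omega)=\int h(u)e^{-i\omega u}du$. Let $\mathcal B$ be the class of entire functions whose restriction to the real line has a smooth, compactly supported Fourier transform. Fix an even probability density $\chi\in\mathcal B$ with $\hat\chi\ge0$, and put $\chi_T(z)=T\chi(Tz)$. Finally, let
$$N(F)=\int_{-\infty}^\infty\{|F(u+i)|^2+2|F(u+2i)|\}\,du.$$
Both theorems depend on Lemma 2.1, which closes this section.

**Proof of Theorem 1.1.** *Step 1. Reduction to the line.* The restriction of $m$ to a coordinate axis has the form $m=\gamma*\mu$, with $\mu$ a positive measure on the line. Its logarithmic derivative is the odd function $g(s)=-f(s^2)/s$.

Write the bias as $b(\rho)\xi/\rho$. Its divergence is $E(X-\xi)\cdot(\delta(X)-X)$, so
$$R_\delta(\rho)-p=Eg(\|X\|)^2+2b'(\rho)+2(p-1)b(\rho)/\rho\le0.\tag{2.3}$$
Since $Eg^2\ge b^2$, the function $a=-\rho b$ satisfies $2\rho a'\ge a(a-2q)$. Hence $(\rho^qa)'\ge0$, and so $a\ge0$. If $a$ exceeded $2q$ somewhere, it would become infinite at a finite radius. Therefore
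$$-2q/\rho\le b(\rho)\le0.\tag{2.4}$$

Integrate (2.3) over $[r/3,3r]$ and use (2.1) and (2.4). For large $r$ this gives
$$\int_{r/2}^{2r}g(s)^2ds\le C/r.\tag{2.5}$$
In particular $g\in L^2(\mathbb R)$. The Schwarz inequality, and its iteration over dyadic intervals, now give
$$\Big|\log\frac{m(r+t)}{m(r)}\Big|\le C\Big(\frac{|t|}{r}\Big)^{1/2}\quad(|t|\le r/2),\qquad \frac{m(r+t)}{m(r)}\le C(1+|t|)^C\quad(t\in\mathbb R).\tag{2.6}$$

For $|s-\rho|\le\rho/2$, the density (2.1) is $\gamma(s-\rho)\{1+O((1+|s-\rho|)/\rho)\}$, and the conditional mean of $(X-\xi)\cdot X/\|X\|$ is $s-\rho+O(1/\rho)$. The other values of $s$ contribute exponentially little to the bias and the risk, because $g\in L^2$. By (2.5), therefore,
$$b=\gamma*g+O(\rho^{-3/2}),\qquad R_\delta-p=\gamma*g^2+2\gamma'*g+O(\rho^{-3/2}).\tag{2.7}$$

*Step 2. Rescaling.* Let $\mu_r$ be the image of $\mu/(km(r))$ under $t\mapsto(t-r)/k$, so that $S\mu_r(u)=m(r+ku)/m(r)$. Put
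$$h_r(u)=(kr)^{1/2}g(r+ku),\qquad b_r(u)=r(\gamma*g)(r+ku),\qquad D=\kappa^{-1}e^{\kappa/2}\frac d{du}S.$$
By (2.2),
$$D\mu_r=h_r\,S\mu_r,\qquad b_r=\kappa^{-1}e^{\kappa/2}Sh_r,\qquad b_r'=Dh_r.\tag{2.8}$$
Let $d_r=-2Dh_r-S(h_r^2)$. On the interval $\mathcal I_r=\{|u|\le r^{1/10}\}$, the relations (2.3)–(2.7) give
$$S\mu_r=1+O(r^{-2/5}),\qquad-2q-o(1)\le b_r\le o(1),\qquad d_r\ge-Ckr^{-1/2},\qquad\int_{\mathcal I_r}h_r^2\le C.$$
Since $d_r+S(h_r^2)=-2b_r'$, it follows that
$$\int_{\mathcal I_r}\{|d_r|+S(h_r^2)\}\,du\le4q+o(1).\tag{2.9}$$

Outside $\mathcal I_r$ we have $r<|u|^{10}$. By (2.6) and $g\in L^2$, the modulus of each of the above functions then has integral over $[u,u+1]$ at most a fixed power of $|u|$. Put $\|\lambda\|_*=\int(1+|u|)^{-M}|\lambda|(du)$. For a sufficiently large fixed integer $M$ we obtain
$$\|\mu_r\|_*+\|h_r^2\|_*+\|b_r\|_*+\|b_r'\|_*+\|d_r\|_*\le C,\qquad\|D\mu_r-h_r\|_*\le Cr^{-1/3}.\tag{2.10}$$
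Here we used $\|\mu_r\|_*\le C\|S\mu_r\|_*$, which holds by positivity.

*Step 3. The component of frequency $\kappa$.* Take any sequence $r\to\infty$. By (2.10), there is a subsequence along which the following limits exist as tempered distributions and are measures:
$$e^{-i\kappa u}\mu_r\to F_0,\quad e^{-i\kappa u}h_r\to iF_1,\quad e^{-i\kappa u}d_r\to2F_2,\quad h_r^2\to\lambda_1,\quad d_r\to\lambda_2.$$
The operator $S$ tends to the identity on Schwartz functions. Hence $\mu_r$ tends to Lebesgue measure, and $F_0$ is a function with $|F_0|\le1$. The measures $\lambda_1,\lambda_2$ are positive, and by (2.9) their total masses add up to at most $4q$.

The Fourier multiplier of $D$ is
$$\tau(\omega)=(i\omega/\kappa)\exp\{(\kappa^2-\omega^2)/(2\kappa)\}.$$
Locally uniformly in $\omega$, with all derivatives, $\tau(\kappa+\omega)\to ie^{-\omega}$, and $\tau(j\kappa+\omega)\to0$ for integers $|j|\ge2$. The multiplier of $S$ at $j\kappa+\omega$ tends to zero in the same sense for $j\ne0$. By (2.10) and the definition of $d_r$,
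$$\hat F_1=e^{-\omega}\hat F_0,\qquad\hat F_2=e^{-\omega}\hat F_1,\qquad e^{-ij\kappa u}d_r\to0\quad(|j|\ge2).\tag{2.11}$$

Multiply $d_r$ by the nonnegative Fejér kernel $\sum_{|j|<n}(1-|j|/n)e^{ij(\kappa u+\vartheta)}$ and pass to the limit. We find that $\lambda_2+4(1-1/n)\operatorname{Re}(e^{-i\vartheta}F_2)\ge0$ for all $n$ and $\vartheta$. Thus $4|F_2|\le\lambda_2$.

Next let $\zeta$ be smooth with compact support. Integrating $\{h_r-2\operatorname{Re}(i\zeta e^{i\kappa u})\}^2$ over that support and passing to the limit gives
$$\lambda_1(\mathbb R)-4\operatorname{Re}\int\bar\zeta F_1+2\int|\zeta|^2\ge0.$$
Hence $F_1\in L^2$ and $2\int|F_1|^2\le\lambda_1(\mathbb R)$. Together the two bounds give
$$\int|F_1|^2+2\int|F_2|\le2q.$$

Let $F(z)=\int\chi_T(z-u)F_0(u)\,du$. By (2.11), $F(\cdot+ij)=\chi_T*F_j$ for $j=0,1,2$. So $|F|\le1$ on the real axis and $N(F)\le2q$. Moreover $F(z)=\int\chi_T(z-i-u)F_1(u)\,du$ tends to zero as $|\operatorname{Re}z|\to\infty$, uniformly in horizontal strips. Lemma 2.1 gives $|\chi_T*F_1(0)|^2\le q/\sqrt{27}$. The original sequence was arbitrary, so for every $T$
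$$\limsup_{r\to\infty}\Big|\int h_r(u)\,2\cos(\kappa u)\,\chi_T(u)\,du\Big|\le2\,(q/\sqrt{27})^{1/2}.\tag{2.12}$$

*Step 4. The other frequencies.* Let $\beta[\lambda]$ denote the value at $u=0$ of the function with Fourier transform $\beta\hat\lambda$. Suppose that $\beta$ is smooth and supported in $[n-1,n+1]$, where $n$ is an integer. Integration by parts gives $|\beta[\lambda]|\le C\|\beta\|_{C^M}\|\lambda\|_*$. Put $t_n=\big||n|-\kappa\big|$. We claim that
$$|\beta[D\mu_r]|\le C\|\beta\|_{C^M}\big\{e^{-t_n/4}+r^{-1/3}\mathbf 1(|n|\le\kappa)\big\}.\tag{2.13}$$

If $|n|>\kappa$, write $\beta[D\mu_r]=(\beta\tau)[\mu_r]$. On $[n-1,n+1]$, the function $\tau$ and its first $M$ derivatives are bounded by $C(1+t_n)^{M+1}e^{-t_n}$.

If $|n|\le\kappa$, replace $D\mu_r$ by $h_r$, using (2.10). By (2.8),
$$\beta[h_r]=(\beta\tau_1)[b_r+b_r'],\qquad\tau_1(\omega)=\frac{\kappa}{1+i\omega}\exp\{(\omega^2-\kappa^2)/(2\kappa)\}.$$
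Since $\kappa/(1+|n|)\le1+t_n$, the function $\tau_1$ and its first $M$ derivatives are bounded on $[n-1,n+1]$ by $C(1+t_n)e^{-t_n/2}$. In both cases (2.13) follows from (2.10).

Take a smooth partition of unity $\sum_n\zeta(\omega-n)=1$, with $\zeta$ supported in $[-1,1]$, and put
$$\beta_n(\omega)=\zeta(\omega-n)\{1-\hat\chi((\omega-\kappa)/T)-\hat\chi((\omega+\kappa)/T)\}.$$
For fixed $T\ge1$ and large $r$ we have $\|\beta_n\|_{C^M}\le C(1+t_n)/T$, with $C$ independent of $T$. Also $D\mu_r(0)=h_r(0)$. Summing (2.13) over $n$ gives
$$\Big|h_r(0)-\int D\mu_r(u)\,2\cos(\kappa u)\,\chi_T(u)\,du\Big|=\Big|\sum_n\beta_n[D\mu_r]\Big|\le C/T+C\kappa^2r^{-1/3}.$$
Use (2.10) and (2.12), and let first $r$ and then $T$ tend to infinity. We obtain $\limsup|h_r(0)|\le2(q/\sqrt{27})^{1/2}$. With $y=r^2$,
$$h_r(0)=-(k/r)^{1/2}f(y),\qquad(k/r)^{1/2}\sim\{\log y/(2y)\}^{1/4}.\tag{2.14}$$
Since $2^{1/4}\cdot2(q/\sqrt{27})^{1/2}=c_p$, Theorem 1.1 is proved. ∎

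**Proof of Theorem 1.2.** We build a power prior with a varying exponent, and then add a ripple near each of a sequence of radii $r_1<r_2<\cdots$. Fix $\alpha\in(q,2q)$.

At stage $n$, use Lemma 2.1 to choose $F\in\mathcal B$ with
$$\sup_{\mathbb R}|F|<1,\qquad N(F)<2q,\qquad|F(i)|^2>q/\sqrt{27}-1/n.\tag{2.15}$$
Choose $\epsilon\in(0,1)$ with $N(F)+6\epsilon\le2q$ and $\epsilon\le\alpha\le2q-\epsilon$. Put
$$A(u)=|F(u+i)|^2+2|F(u+2i)|+\frac{\epsilon}{1+u^2},\qquad K=2e^{8q/\epsilon}.$$
Let $r=r_n$ and $W=r^{1/10}$, with $k,\kappa$ as in (2.2). We usually suppress the index $n$.

Below, $c$ and $C$ are positive constants depending only on $p$ and $\alpha$. The symbols $O$ and $o$ refer to $r_n\to\infty$. They may depend on the $F$ and $\epsilon$ of stage $n$, but they are uniform in the choices at all other stages. The $r_n$ can therefore be chosen successively, each as large as required. For functions of $u$, the sign $\approx$ means equality up to $o(1)/(1+u^2)$, uniformly in $u$.

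*Step 1. The varying exponent.* Let $\rho_0$ be a large constant, fixed below. Take the intervals $[r/K,Kr]$ disjoint and to the right of $\rho_0$. Outside them put $a(\rho)=\alpha\min(1,\rho^2/\rho_0^2)$. Near $r$ put
$$a(r+ku)=\epsilon+\int_{-\infty}^uA(t)\,dt,\qquad|ku|\le4W.$$
These values lie in $[\epsilon,2q-\epsilon]$. On each side of this window, continue $a$ linearly in $\log\rho$, with slope $\pm\epsilon/4$, until it reaches $\alpha$, and then keep it constant. The value $\alpha$ is reached within $[r/K,Kr]$.

Let $\psi(\xi)=-\int_0^{\|\xi\|}a(t)\,dt/t$. Its gradient is Lipschitz. Denote its Hessian by $\Psi$, with Frobenius norm $\|\Psi\|$. Almost everywhere,
$$L:=-2\Delta\psi-\|\nabla\psi\|^2=\{2\rho a'+a(2q-a)\}/\rho^2.$$
On $[r/K,Kr]$ the numerator is at least $\epsilon/2$. So if $\rho_0$ and the $r_n$ are large, then $|a'|\le1$ and $\rho^{-5/2}\le L\le C/\rho$ for $\rho>\rho_0$.

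The eigenvalues of $\Psi$ are $-a/\rho^2$ and $a/\rho^2-a'/\rho$. For $\rho>\rho_0$ it follows that $\|\Psi\|\le L/2+C\rho^{-2}$, and hence $2\|\Psi\|^2\le CL/\rho$. These constants do not depend on $\rho_0$. For $\rho<\rho_0$ we have $\Psi=-\alpha\rho_0^{-2}I$ and $L\ge4\alpha\rho_0^{-2}$. We may thus fix $\rho_0$ so that
$$\|\nabla\psi\|+\|\Psi\|\le\min\{\tfrac12,\,C/(1+\rho)\},\qquad\Lambda:=L-2\|\Psi\|^2\ge c(1+\rho)^{-5/2}.\tag{2.16}$$
Near $r$ we have the stronger bound
$$kr\,\Lambda(r+ku)\ge(2-o(1))A(u),\qquad|ku|\le4W.\tag{2.17}$$

Let $m_0$ be the marginal of the prior $e^\psi$, and let $R_0$ be the risk of the corresponding estimator. Let $\xi^*$ be a draw from the posterior given $X$. Then
$$\nabla m_0/m_0=E[\nabla\psi(\xi^*)\mid x],\qquad\nabla^2m_0/m_0=E[(\Psi+\nabla\psi\nabla\psi^{\mathsf T})(\xi^*)\mid x].\tag{2.18}$$
The negative logarithm of the posterior density has Hessian at least $I/2$. For such a density, the inequality of Brascamp and Lieb [4] gives $\operatorname{Var}h\le2E\|\nabla h\|^2$ for Lipschitz $h$; the smooth case implies ours by mollification. In particular $E[\|\xi^*-x\|^2\mid x]\le C$.

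Stein's unbiased estimate [16] of $R_0-p$ therefore satisfies
$$2\frac{\Delta m_0}{m_0}-\frac{\|\nabla m_0\|^2}{m_0^2}=-E[L(\xi^*)\mid x]+\operatorname{tr}\operatorname{Cov}[\nabla\psi(\xi^*)\mid x]\le-E[\Lambda(\xi^*)\mid x].$$
So $R_0-p\le-E\Lambda(\xi^*)$, where $E\|\xi^*-\xi\|^2\le C$. By (2.16) and Chebyshev's inequality,
$$R_0(\rho)-p\le-c(1+\rho)^{-5/2}.\tag{2.19}$$
Also $\|\xi^*-\xi\|\le k^{1/2}$ with probability $1-o(1)$, and $(1+u^2)A(u)$ is bounded and uniformly continuous. Since $\Lambda\ge0$, (2.17) gives
$$kr\{R_0(r+ku)-p\}\le-2A(u)+\frac{o(1)}{1+u^2},\qquad|ku|\le3W.\tag{2.20}$$

We record two more facts about $m_0$. Write $m_0(x)=Ee^{\psi(x+Z)}$ with $Z\sim N_p(0,I)$. By (2.16), $m_0e^{-\psi}$ lies between two positive constants and equals $1+O(1/s)$ for large $s$. By (2.16), (2.18) and the posterior moment bound, $\nabla m_0/m_0$ and $\nabla^2m_0/m_0$ are bounded by $C/(1+s)$.

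*Step 2. The ripples.* Define $U$ by
$$U(ku)=2\operatorname{Re}\sum_{j=1}^{j_0}F(u)^je^{ij\kappa u}.$$
For $|z|<1$ we have $1+2\operatorname{Re}\sum_{j\ge1}z^j=(1-|z|^2)/|1-z|^2$. By (2.15), we can therefore choose $j_0$, independently of $r$, so that $1+U$ has a positive lower bound independent of $r$. Put
$$\Pi_n(\xi)=e^{\psi(r)}(r/\rho)^{(p-1)/2}U(\rho-r)\,\mathbf 1(|\rho-r|\le W),\qquad\Pi=e^\psi+\sum_n\Pi_n.$$
On the support of $\Pi_n$, the factor in front of $U$ is $e^{\psi(\rho)}(1+O(W/r))$. Hence $\Pi>0$. Let $\delta^*$ be the generalized Bayes estimator for the density $\Pi$.

For $H\in\mathcal B$ and integer $j$, comparison of Fourier transforms gives
$$S(He^{ij\kappa u})=e^{-j^2\kappa/2}e^{ij\kappa u}(SH)(u+ij).\tag{2.21}$$
Moreover $SH\to H$ in the Schwartz topology on each horizontal line. Let $V=\gamma*U$ and $z_u=F(u+i)e^{i\kappa u}$. For $l=0,1,2$ it follows that
$$e^{\kappa/2}k^{-l}V^{(l)}(ku)\approx2\operatorname{Re}(i^lz_u),\qquad kr\,(\gamma*V'')(ku)\approx-2\operatorname{Re}\{F(u+2i)e^{i\kappa u}\}.\tag{2.22}$$
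In particular $V,V',V''$ are $O(kr^{-1/2})$. Outside $[-W,W]$, these functions and $U$ are smaller than any power of $1/r$.

Write the marginal of $\Pi$ as $m=m_0(1+v)$, where $v=\sum v_n$. By (2.1),
$$v_n(s)=\frac{e^{\psi(r)}(r/s)^{(p-1)/2}}{m_0(s)}\int_{-W}^W\gamma(s-r-t)\,J(s(r+t))\,U(t)\,dt.$$
Suppose that $|s-r|\le2W$. The integral differs from $V(s-r)$ by $O(r^{-2})$, together with its first two derivatives. The factor in front is $1+O(W/r)$, and its first two derivatives are $O(1/r)$. Thus
$$v_n^{(l)}(s)=V^{(l)}(s-r)+O(r^{-4/3}),\qquad|s-r|\le2W,\quad l=0,1,2.\tag{2.23}$$

Suppose instead that $|s-r|>2W$. On the support of $\Pi_n$ we have $\|x-\xi\|\ge|s-r|/2$ and $|\Pi_n(\xi)|/m_0(x)=O(e^{\|x-\xi\|})$. The normal tail bound gives, for large $r$,
$$[v_n]:=|v_n|+\|\nabla v_n\|+|\Delta v_n|\le r^{-1}(1+s)^{-3},\qquad|s-r|>2W.\tag{2.24}$$
We may therefore assume that $\sum[v_n]\le\frac12$ everywhere.

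*Step 3. Minimaxity.* By Stein's identity, $R_{\delta^*}-R_0=EQ(v)$, where
$$Q(v)=\frac{2\Delta v+2\nabla v\cdot\nabla m_0/m_0}{1+v}-\frac{\|\nabla v\|^2}{(1+v)^2}.$$
Put $Q_n=Q(v_n)\mathbf 1(|s-r|\le2W)$. The expression $Q$ is Lipschitz in $(v,\nabla v,\Delta v)$ on bounded sets with $v\ge-\frac12$. Hence (2.24) gives
$$\Big|EQ(v)-\sum_nEQ_n\Big|\le C(1+\rho)^{-3}\sum_nr_n^{-1}.\tag{2.25}$$
If $|\rho-r|>3W$, the normal tail bound also gives $|EQ_n|\le r^{-1}(1+\rho)^{-3}$. Take $\sum r_n^{-1}$ small. Outside all the windows $|\rho-r|\le3W$, (2.19) then yields
$$R_{\delta^*}(\rho)-p\le-c(1+\rho)^{-5/2}.\tag{2.26}$$

Now let $\rho=r+ku$ with $|ku|\le3W$. Put $Q^0=2V''-2VV''-V'^2$. By (2.23) and the bounds on $V$, we have $Q_n(s)=Q^0(s-r)+O(r^{-4/3})$ for all $s$. By (2.1), the law of $\|X\|-\rho$ is within $O(1/r)$ of $N(0,1)$ in total variation. Since $Q^0=O(kr^{-1/2})$,
$$EQ_n=(\gamma*Q^0)(ku)+O(r^{-4/3}).$$

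From (2.22),
$$kr\,(-2VV''-V'^2)(ku)\approx8(\operatorname{Re}z_u)^2-4(\operatorname{Im}z_u)^2=2|F(u+i)|^2+6\operatorname{Re}(z_u^2).$$
By (2.21), the last term is $\approx0$ after $S$ is applied. Using the second part of (2.22) as well,
$$kr\,(\gamma*Q^0)(ku)\approx2|F(u+i)|^2-4\operatorname{Re}\{F(u+2i)e^{i\kappa u}\}\le2A(u)-\frac{2\epsilon}{1+u^2}.$$
Combining this with (2.20) and (2.25) gives
$$kr\{R_{\delta^*}(r+ku)-p\}\le\frac{-2\epsilon+o(1)}{1+u^2}+O(kr^{-1/3}).$$
Here $1+u^2\le10r^{1/5}$, so the right side is at most $-\epsilon/(10r^{1/5})$ for large $r$. Thus (2.26) holds for every $\rho$, and $\delta^*$ is minimax.

*Step 4. The shrinkage function.* We have $-f(s^2)/s=m_0'/m_0+v'/(1+v)$. By (2.22)–(2.24), for $s=r+ku$ with $0\le u\le2\pi/\kappa$,
$$(k/r)^{1/2}f(s^2)=2\operatorname{Im}\{F(i)e^{i\kappa u}\}+o(1).$$
The first term on the right takes both of the values $\pm2|F(i)|$. Choose $r_n$ so large that the error is below $1/n$. Then (2.14), (2.15) and Theorem 1.1 give (1.5). The remaining assertions of Theorem 1.2 are proved in Section 3.

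**LEMMA 2.1.** (i) *Let $F$ be holomorphic in the strip $0<\operatorname{Im}z<2$ and continuous on its closure. Suppose that $F\to0$ uniformly as $|\operatorname{Re}z|\to\infty$, and that $|F|\le1$ on the real axis. Then*
$$6\sqrt3\,|F(i)|^2\le N(F).$$
(ii) *For any $N_0>0$ there are functions $F\in\mathcal B$ with $\sup_{\mathbb R}|F|<1$ and $N(F)<N_0$ for which $6\sqrt3\,|F(i)|^2$ is arbitrarily close to $N_0$.*

*Proof.* Let
$$w(z)=\frac1{\cosh(\pi z/2)\cosh(\pi z/6)},\qquad Y(z)=\frac4{\{1+2\cosh(\pi z/3)\}^2}=\frac{4\sinh^2(\pi z/6)}{\sinh^2(\pi z/2)}.$$
For real $u\ne0$, the addition and triple-angle formulas give
$$w(u+i)+w(u-i)=-Y(u),\qquad|Y(u\pm i)|=w(u).\tag{2.27}$$
In $|\operatorname{Im}z|\le1$, the function $Y$ has no zeros or poles. The only singularities of $w$ there are simple poles at $\pm i$, with residues $\pm4/(\sqrt3\,\pi i)$.

Let $H$ be holomorphic in the strip of the lemma, continuous on its closure, and uniformly $o(e^{2\pi|\operatorname{Re}z|/3})$. Move the integral of $w(z)H(z)$ from the lower edge to the middle line. Move that of $w(z-2i)H(z)$ from the upper edge to the middle line. Each becomes a principal value plus $4H(i)/\sqrt3$. Adding and using (2.27), we obtain
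$$\frac8{\sqrt3}H(i)=\int w(u)\{H(u)+H(u+2i)\}\,du+\int Y(u)H(u+i)\,du,\tag{2.28}$$
whenever these integrals converge absolutely. The choice $H=1$ gives $\int(Y+2w)=8/\sqrt3$.

Let $\ell$ be the Poisson integral in the strip of the boundary values $0$ on the lower edge and $\log w(u)$ on the upper edge. Then $\ell\le0$ and $\ell$ grows at most linearly. It extends harmonically across both edges, because the data are real analytic. Let $F_*$ be holomorphic with $\log|F_*|=\ell$. We have
$$\ell(z)+\ell(\bar z+2i)=\log|Y(z-i)|,$$
since both sides are harmonic, grow at most linearly, and agree on the edges by (2.27). Hence
$$|F_*(u+i)|^2=Y(u),\qquad|F_*(z)|\ge|Y(z-i)|\ge ce^{-2\pi|\operatorname{Re}z|/3}.$$
In particular $|F_*(i)|=2/3$ and $N(F_*)=8/\sqrt3=6\sqrt3\,|F_*(i)|^2$.

To prove (i), we may assume $N(F)<\infty$. Taking $H=F/F_*$ in (2.28) gives
$$4\sqrt3\,|F(i)|\le\int\{w(u)+|F(u+2i)|+Y(u)^{1/2}|F(u+i)|\}\,du\le\frac4{\sqrt3}+\frac12N(F).$$
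For $t>0$, replacing $F(z)$ by $t^{-iz}F(z)$ preserves the hypotheses. It multiplies $|F(i)|$ by $t$ and $N(F)$ by $t^2$. Optimizing over $t$ gives (i).

To prove (ii), choose $t$ so that $G(z)=t^{-iz}F_*(z)$ has $N(G)=6\sqrt3\,|G(i)|^2$ slightly below $N_0$. The function $G$ is bounded in the strip. Let $G_T(z)=\int\chi_T(z-u)G(u)\,du$. This function is entire, and by Cauchy's theorem it equals $\int\chi_T(u)G(z-u)\,du$ in the closed strip. So $|G_T|\le1$ on the real axis, $N(G_T)\le N(G)$, and $G_T(i)\to G(i)$ as $T\to\infty$.

For $0<\vartheta<1$, the function $F(z)=(1-\vartheta)G_T(z)\chi(\vartheta z)/\chi(0)$ belongs to $\mathcal B$ and has modulus at most $1-\vartheta$ on the real axis. As $\vartheta\downarrow0$ we have $F(i)\to G_T(i)$, and $N(F)\to N(G_T)$ by dominated convergence. ∎

## 3. Admissibility of $\delta^*(X)$

We use the following criterion of Brown ([5], Sections 5 and 6). The generalized Bayes estimator for a spherically symmetric prior is admissible if its risk is bounded and
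$$\int_1^\infty\{s^{p-1}m(s)\}^{-1}ds=\infty.\tag{3.1}$$

Beyond $\rho_0$, the exponent $a$ equals $\alpha$ outside the intervals $[r_n/K_n,K_nr_n]$. Hence
$$\psi(\rho)\le C-\alpha\log(1+\rho)+4q\sum_{n:\,r_n/K_n\le\rho}\log K_n.$$
The numbers $K_n$ were fixed before the $r_n$. Given $\alpha'<\alpha$, we can therefore let the $r_n$ grow so fast that the last term is at most $(\alpha-\alpha')\log(1+\rho)$. Then
$$m(s)\le\tfrac32m_0(s)\le Ce^{\psi(s)}\le C(1+s)^{-\alpha'}.$$
Any $\alpha'\ge q$ gives (3.1), so $\delta^*$ is admissible.

If $p\ge5$, then $2q>p$ and we may take $p<\alpha'<\alpha<2q$. In that case $\int\Pi(\xi)\,d\xi=\int m(x)\,dx<\infty$, and $\delta^*$ is proper Bayes.

Finally, let $\nu$ be as in (1.3) and take $\alpha=p-2\nu$. This lies in $(q,2q)$, since $\nu_p>3/4$. On $\rho<\rho_0$, replace $e^{\psi(\rho)}$ by the larger function $e^{\psi(\rho_0)}(\rho/\rho_0)^{-\alpha}$. After multiplication by a constant, the new prior coincides with (1.3) on $\rho\le r_1/K_1$.

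The change adds to $v$ a term $v_0\ge0$ with $[v_0]\le C(1+s)^{-3}$. It therefore preserves (1.5) and (3.1), and alters the risk by at most $C(1+\rho)^{-3}$. By (2.26), the new risk is below $p$ for $\rho\ge\rho_1$, where $\rho_1$ does not depend on the $r_n$.

As $r_1\to\infty$, the unbiased estimate of the new risk converges pointwise and boundedly to that of $\eta(X)$. The risk therefore converges to $R_\eta$, uniformly on $[0,\rho_1]$. Alam ([2], Section 2) proved that $R_\eta<p$ everywhere. So the new estimator is minimax, and hence admissible, for all sufficiently large $r_1$. This completes the proof of Theorem 1.2. ∎
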